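# The Price of Exact Parity in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated FlyNN classifier has *exact parity*: for each random seed, one round of communication yields the very model that centralized training would, however the data are split. It achieves this by hashing records and adding counts. A shared random sample also achieves it. We ask how much better one can do.

For agnostic learning of a binary class on a countable domain to excess error $\varepsilon\le 1/32$, with messages made of raw records and any finite number of bits, we prove a dichotomy. If the class embeds into halfspaces with a positive margin, hashing and counting needs no raw records. Otherwise every one-round learner with exact parity must send $\Omega(\varepsilon^{-2})$ raw records, which matches sampling up to a factor of the VC dimension. Without parity, $o(\varepsilon^{-2})$ records suffice for every class of finite VC dimension.

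We then allow arbitrary encodings and consider $n\ge\varepsilon^{-2}$ values from an ordered universe of size $2^L\ge\varepsilon^{-4}$. For small $\varepsilon$, estimating ranks to within $\varepsilon n$ with exact parity, or merely finding an approximate median, takes $\Omega(\min\{L/\varepsilon^2,\,L^{3/2}/\varepsilon\})$ bits. For ranks this is tight up to a factor $O(\log(1/\varepsilon))$, and up to a constant when $L\ge\varepsilon^{-2}$. Without parity, $O(L/\varepsilon)$ bits suffice.

## 1 Introduction

The olfactory circuit of the fruit-fly has been a productive source of algorithms. It maps an odor to a sparse hash (Dasgupta et al. 2017) and stores the hashes it has met in a Bloom filter (Dasgupta et al. 2018). Ram and Sinha (2022) keep one such filter per class in their FlyNN classifier, and observe that it is easy to federate. Each filter is a function of a table of counts, and tables add. After one round of communication, the parties therefore hold the model that centralized training with the same seed would have produced (their Theorem 4). Following the name of that theorem, we call this property *exact parity*.

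Exact parity removes all dependence on heterogeneity, since the model cannot depend on which party holds which record. There are two familiar ways to obtain it. One can hash and count, as FlyNN does, or one can send the records that fall in a shared random sample.

Summaries that beat sampling are well known once parity is dropped. On the line, $1/\varepsilon$ evenly spaced order statistics do the work of a sample of size $1/\varepsilon^2$, and discrepancy theory gives a polynomial saving for every class of finite VC dimension. These summaries adapt to each party's data, so the result depends on the split. Can their efficiency be combined with the guarantee of FlyNN?

We show that in general it cannot. Our contributions are as follows.

- **A dichotomy for agnostic learning** (Corollary 5). A binary class with a positive margin can be learned with exact parity by hashing and counting, with no raw records. For every other class, a one-round learner with exact parity must send $\Omega(\varepsilon^{-2})$ raw records, whatever its sample size and however many further bits it sends. For halfspaces in dimension $d\ge2$ the answer is $\Theta(d/\varepsilon^2)$.
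- **A nearly tight bound in bits for ranks** (Theorems 6 and 7). For small $\varepsilon$, at least $\varepsilon^{-2}$ rows, and a universe of size $2^L\ge\varepsilon^{-4}$, exact parity raises the cost from $O(L/\varepsilon)$ bits to $\min\{L/\varepsilon^2,L^{3/2}/\varepsilon\}$, up to a factor $O(\log(1/\varepsilon))$. The lower bound already holds for the median.
- **A bound for order-invariant streaming** (Corollary 8). The same lower bound holds for any streaming algorithm whose answers, for a fixed seed, do not depend on the order of the stream.

The upper bounds use standard tools. The lower bounds are new and share one idea. A lower bound for an ordinary protocol fixes one split of the data. Under exact parity the data may be split again and again without changing the output, so a single set of decoy records can hide each of the other records in turn.

We treat learning in §2 and ranks in §3. We discuss related work in §4, and limitations and future work in §5.

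## 2 Learning with Exact Parity

We write $[k]=\{1,\dots,k\}$. A dataset is a sequence $z=(z_1,\dots,z_n)$ of records, called rows, and $z_A$ is its restriction to $A\subseteq[n]$. All proofs for this section are in Appendix A.

**Definition 1 (Exact parity).** In a *one-round protocol*, the rows are split among $\tau\ge2$ parties, some of which may hold nothing. All randomness is in a shared seed $\omega$, independent of the data. Each party sends the server one message, which may depend on $\omega$, its rows and their row numbers. The protocol has *exact parity* if there are maps $F_\omega$ such that the server outputs $F_\omega(z)$ for every seed, every dataset and every split.

As in Kane et al. (2019), a message consists of at most $w$ of the sender's rows, which it *exposes* verbatim with their row numbers, and $B$ further bits. Let $m_A(z)$ be the message of the first party when it holds the rows in $A$ and the second party holds the rest. Our lower bounds use exact parity only through the following observation.

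**Lemma 1 (Substitution).** *Fix $\omega$. If $z$ and $z'$ agree outside $A$ and $m_A(z)=m_A(z')$, then $F_\omega(z)=F_\omega(z')$.*

**Lemma 2 (Hash form).** *Fix $\omega$ and $T\subseteq[n]$. For $j\notin T$, let $c_j=m_{T\cup\{j\}}(z)$. Then $F_\omega(z)$ is determined by $z_T$ and $(c_j)_{j\notin T}$.*

**Remark 1.** If we regard $z_T$ as part of the seed, then $c_j$ is a hash of the single record $z_j$. If the protocol ignores row numbers, the same hash is applied to every record, and the output depends only on how often each hash value occurs. In this sense every such protocol is a counting filter, as FlyNN is. Its hash may, however, expose some records.

Now let $X$ be countable and $H\subseteq\{\pm1\}^X$. Rows are pairs $(x,y)$ drawn independently from a distribution $D$ on $X\times\{\pm1\}$, and $\mathrm{err}_D(g)=\Pr_D(g(x)\ne y)$. A protocol *learns $H$ to excess error $\varepsilon$* if its output is a classifier, not necessarily in $H$, and for every $D$,
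$$\mathbb E\,\mathrm{err}_D(F_\omega(z))\le\inf_{h\in H}\mathrm{err}_D(h)+\varepsilon .$$

**Definition 2 (Margin).** $H$ has *margin* $\gamma>0$ if there are vectors $u_x,v_h$ in the unit ball of a Hilbert space with $h(x)\langle u_x,v_h\rangle\ge\gamma$ for all $x\in X$ and $h\in H$. If there is no such $\gamma$, then $H$ has *zero margin*.

### 2.1 The HashCount Algorithm: Training and Inference

For a class with a margin, we follow the pattern of FlyNN, using the random hyperplane hash of Charikar (2002). The seed consists of independent standard Gaussian directions $\xi_1,\dots,\xi_r$, and the hash is $a(x)=(\mathrm{sign}\langle\xi_l,u_x\rangle)_{l\in[r]}$.

**Training.** Each party keeps one table per label, and increments $C_y[a(x)]$ for each of its rows $(x,y)$. The tables are then added over the parties.

**Inference.** For $b\in\{\pm1\}^r$ let $g_b(x)=\mathrm{sign}\langle a(x),b\rangle$. The summed tables give the training error of every $g_b$. The server outputs one with the least training error, breaking ties lexicographically.

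### 2.2 Analysis

**Theorem 3 (Positive margin).** *If $H$ has margin $\gamma$ and $0<\varepsilon\le1/2$, then HashCount with suitable $r$ and $n$ has exact parity and learns $H$ to excess error $\varepsilon$. It has $w=0$ and $B=O(\gamma^{-4}\varepsilon^{-2}\log^2(1/\varepsilon))$.*

We say that $H$ *contains $k$ independent classes of zero margin* if there are disjoint sets $X_1,\dots,X_k\subseteq X$ and classes $H_i\subseteq\{\pm1\}^{X_i}$ of zero margin, such that every choice of $h_1\in H_1,\dots,h_k\in H_k$ has a common extension in $H$. Any class of zero margin satisfies this with $k=1$.

**Theorem 4 (Zero margin).** *Suppose that $H$ contains $k$ independent classes of zero margin, and let $0<\varepsilon\le1/32$. For all finite $n$ and $B$, every one-round protocol with exact parity that learns $H$ to excess error $\varepsilon$ has*
$$w\ge 2^{-15}\,k/\varepsilon^2 .$$

The proof applies Lemma 2 with half of the rows as decoys. On average, at most $w$ of the other rows are exposed by their hashes. Zero margin makes all the remaining hashes useless, so the protocol learns no more than it would from a sample of size $w$.

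A class of VC dimension $d$ can be learned from $O(d/\varepsilon^2)$ rows (Talagrand 1994), and sending those rows has exact parity. This gives our first main result.

**Corollary 5 (Dichotomy).** *Let $H$ have finite VC dimension $d$, and let $0<\varepsilon\le1/32$. Let $w^*$ be the least $w$ over all one-round protocols with exact parity, and any finite $n$ and $B$, that learn $H$ to excess error $\varepsilon$. If $H$ has a positive margin, then $w^*=0$. Otherwise*
$$2^{-15}/\varepsilon^2\le w^*\le O(d/\varepsilon^2).$$

**Remark 2 (Parity is the cause).** Without parity, each party can send its number of rows and an $(\varepsilon/4)$-approximation of its rows. This is a subset on which the error of every $h\in H$ is preserved to within $\varepsilon/4$. For fixed $d$, such subsets of size $\varepsilon^{-2d/(d+1)}\log^{O(1)}(1/\varepsilon)$ exist (Matoušek et al. 1993). For thresholds, $O(1/\varepsilon)$ rows suffice.

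**Remark 3 (Halfspaces).** The best margin for $U$ thresholds is $\Theta(1/\log U)$ (Forster et al. 2003), so thresholds on $\mathbb Q$ have zero margin. Halfspaces in $\mathbb Q^d$ contain $\lfloor d/2\rfloor$ independent copies of them, on the lines $\{te_{2i-1}+e_{2i}:t\in\mathbb Q\}$. Hence $w^*=\Theta(d/\varepsilon^2)$ for $d\ge2$, and sampling is optimal up to a constant.

## 3 Federated Ranks and Medians

Theorem 4 counts raw records, and leaves open whether clever encodings help on a finite domain. We answer this for the basic primitive on the line. The proofs for this section are in Appendix B.

Let $U=2^L$ and $z\in\{0,\dots,U-1\}^n$, and put $\mathrm{rank}_z(q)=|\{i:z_i<q\}|$. Messages are now arbitrary strings of $B$ bits.

- A *rank protocol* outputs an estimate for every $q$. For each $z$ and $q$, the estimate is within $\varepsilon n$ of $\mathrm{rank}_z(q)$ with probability at least $2/3$.
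- A *median protocol* outputs one value. For each $z$, with probability at least $2/3$, at most $(1/2+\varepsilon)n$ rows are smaller than this value and at most $(1/2+\varepsilon)n$ are larger.

**Theorem 6 (Lower bound).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2}$ and $U\ge\varepsilon^{-4}$. Every one-round rank or median protocol with exact parity has*
$$B=\Omega\!\left(\min\left\{\frac{L}{\varepsilon^{2}},\ \frac{L^{3/2}}{\varepsilon}\right\}\right).$$

**Theorem 7 (Upper bound).** *For all $n$, $L\ge1$ and $0<\varepsilon\le1/2$, there is a rank protocol with exact parity, for any number of parties, with*
$$B=O\!\left(\min\left\{\frac{L}{\varepsilon^{2}},\ \frac{L^{3/2}}{\varepsilon}\log\Big(2+\frac1{\varepsilon\sqrt L}\Big)\right\}\right).$$

**Remark 4.** The two terms come from a shared sample and from a table of hashed counts, so the better of these two methods is nearly optimal. For $L\ge\varepsilon^{-2}$, the sample is optimal up to a constant, for both ranks and medians. Without parity, each party can send $O(1/\varepsilon)$ evenly spaced order statistics of its part of the sample, together with the size of that part. This takes $O(L/\varepsilon)$ bits.

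The argument for Theorem 4 does not give Theorem 6. Once the decoys are known, a short message can describe one more record completely. We therefore keep the decoys random and resample them together with the record they hide. Repeating this gives a random walk on datasets along which the output never changes. We design the walk so that the rank of one query is a martingale, and so drifts away from the fixed answer.

**Communication setup.** Both upper bounds merge by addition, so they can be run as an all-reduce, as FlyNN is. The lower bounds hold even if the server sees every row that the first party does not hold. This has a consequence for streams.

**Corollary 8 (Order-invariant streaming).** *Consider a one-pass algorithm for ranks or the median, with $B$ bits of memory and a free read-only seed. Suppose that for every seed, its answers are unchanged by reordering the stream. Then, under the assumptions of Theorem 6, $B$ satisfies the same lower bound.*

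## 4 Related Work

Learning from arbitrarily split data was studied by Balcan et al. (2012), Daumé et al. (2012) and Kane et al. (2019). They do not require the output to be independent of the split. Classifiers whose training is a monoid homomorphism, and which therefore have exact parity, were advocated by Izbicki (2013).

Mergeable summaries (Agarwal et al. 2013) preserve an error guarantee under merging, but their answers may depend on the order of the merges. Quantiles are well understood in that setting and in streams (Karnin et al. 2016; Cormode and Veselý 2020; Gupta et al. 2024; Domes and Veselý 2026). To our knowledge, no earlier lower bound separates these summaries from order-invariant ones when rows are only inserted. Order invariance of the memory itself is a form of history independence (Naor and Teague 2001), and is covered by Corollary 8. The second protocol in Theorem 7 is the dyadic CountSketch of Wang et al. (2013), based on Charikar et al. (2002), applied to a sample.

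Replacing one input by another that leads to the same state is an old device. It is used for symmetric streaming computations by Feldman et al. (2010), and for path-independent automata by Ganguly (2008) and Li et al. (2014). The latter works obtain linear structure from deletions, which are not available here.

The link between margin and discrepancy is due to Linial and Shraibman (2009). Hard distributions obtained from such dualities have been used for non-interactive local privacy, where each record is encoded separately (Daniely and Feldman 2019; Edmonds et al. 2020). Our contribution in Theorem 4 is to reduce a protocol that sees many records at once to that situation, with only $w$ exceptions on average. Theorem 3 follows the random projection approach of Arriaga and Vempala (2006). The use of common prefixes in Theorem 6 comes from lower bounds for the greater-than problem (Miltersen et al. 1998).

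## 5 Limitations & Future Work

Our lower bounds need parity for every seed, which is the guarantee that FlyNN provides. They do not cover protocols whose outputs agree only in distribution or with high probability. They also do not cover protocols with several rounds. The results are information-theoretic, and the shared seed is not charged.

Corollary 5 leaves a gap of a factor $d$ for general classes, and does not address the realizable case. For ranks, a logarithmic gap remains when $L$ is much smaller than $\varepsilon^{-2}$. It would be interesting to find the cost in bits of exact parity for general classes.

## Appendix A: Analysis of Learning with Exact Parity

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, give $A$ to the first party and the other rows to the second. The server receives the same messages on $z$ and $z'$.

For Lemma 2, let $z$ and $z'$ agree on $T$ and have the same hashes $c_j$. Change $z$ into $z'$ one row at a time. The change in row $j$ preserves $m_{T\cup\{j\}}$, so by Lemma 1 it preserves the output. ∎

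### A.2 Proof of Theorem 3

Project each $v_h$ onto the closed span of the $u_x$, and normalize all vectors. This does not decrease the margin, so we may work with unit vectors in a separable space. Take $r=\lceil\pi^2\ln(2/\varepsilon)/(2\gamma^2)\rceil$ and $n=\lceil2r/\varepsilon^2\rceil$.

Fix $h\in H$ and put $b_l=\mathrm{sign}\langle\xi_l,v_h\rangle$. For each $x$, the events $a_l(x)b_l=h(x)$ are independent, and each has probability
$$\tfrac12+\tfrac1\pi\arcsin\big(h(x)\langle u_x,v_h\rangle\big)\ge\tfrac12+\tfrac\gamma\pi .$$
By Hoeffding's inequality, $\Pr(g_b(x)\ne h(x))\le e^{-2r\gamma^2/\pi^2}\le\varepsilon/2$. Hence $\mathbb E_\omega\min_b\mathrm{err}_D(g_b)\le\mathrm{err}_D(h)+\varepsilon/2$.

Given $\omega$, minimizing the training error over $2^r$ classifiers adds at most $\sqrt{r\ln2/(2n)}\le\varepsilon/2$ in expectation.

The summed tables do not depend on the split, so the protocol has exact parity. A party's tables can be sent as a sorted list of at most $n$ strings of $r+1$ bits, which takes $O(r^2/\varepsilon^2)$ bits. ∎

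### A.3 Proof of Theorem 4

We first recall the direction of the Linial–Shraibman duality that we need.

**Lemma 9.** *If $H$ has zero margin, then for every $\eta>0$ there is a finitely supported distribution $\mu$ on $X\times H$ such that, for all $S\subseteq X$ and all $f:X\to\{\pm1\}$,*
$$\mathbb E_h\Big|\sum_{x\in S}\mu(x\mid h)\,h(x)\Big|\le2\eta,\qquad \mathbb E_\mu f(x)h(x)\le2\eta. \tag{1}$$

*Proof.* Some finite restriction $X_0\times H_0$ fails to have margin $\eta$. Otherwise, compactness of $[-1,1]^{(X\sqcup H)^2}$ would give a positive semidefinite kernel meeting all the margin constraints, and hence vectors with margin $\eta$ for $H$.

Suppose that every distribution $\mu$ on $X_0\times H_0$ had a rectangle $S\times G$ with $|\sum_{S\times G}\mu(x,h)h(x)|\ge\eta$. By the minimax theorem, there would be a random rectangle and a random sign $\zeta$ with
$$h(x)\,\mathbb E[\zeta\,1_S(x)1_G(h)]\ge\eta\quad\text{on }X_0\times H_0 .$$
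The random variables $u_x=1_S(x)$ and $v_h=\zeta1_G(h)$ would then give margin $\eta$ in $L^2$, a contradiction.

So for some $\mu$, every rectangle sum is at most $\eta$ in absolute value. Each quantity in (1) is a difference of two rectangle sums. ∎

**The hard distributions.** Let $t=32\varepsilon\le1$ and $0<\eta\le1/8$. For each $H_i$, take $\mu_i$ from Lemma 9 and fix some $f_i\in H_i$. Independently draw each $h_i$ from the second marginal of $\mu_i$, and draw uniform signs $\sigma\in\{\pm1\}^k$. Write $h=(h_1,\dots,h_k)$.

Let $P_{h,\sigma}$ be the following law of a record. Choose $i\in[k]$ uniformly, draw $x\sim\mu_i(\cdot\mid h_i)$, and draw a label $y$ with mean $t\sigma_ih_i(x)$. Let $P_{h,0}$ be the same law with a uniform label, and let $Q=\mathbb E_hP_{h,0}$. The data distribution is
$$D=\tfrac12Q+\tfrac12P_{h,\sigma}.$$
Let $T$ be the set of rows drawn from the component $Q$. It is a uniformly random subset of $[n]$, and $(T,z_T)$ is independent of $(\omega,h,\sigma)$.

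**A learner must detect the signs.** For a classifier $g$, put $\rho_i(g)=\mathbb E_{x\sim\mu_i(\cdot\mid h_i)}g(x)h_i(x)$. Then
$$\mathrm{err}_D(g)=\frac12-\frac t{4k}\sum_i\sigma_i\rho_i(g).$$
Some $h^*\in H$ extends $h_i$ for each $i$ with $\sigma_i=1$, and $f_i$ for each $i$ with $\sigma_i=-1$. By (1), $\mathbb E\,\sigma_i\rho_i(h^*)\ge1/2-\eta$. The output $g=F_\omega(z)$ therefore satisfies
$$\frac1k\sum_i\mathbb E\,\sigma_i\rho_i(g)\ge\frac12-\eta-\frac{4\varepsilon}t\ge\frac14 .$$

Put $V_i=(\omega,h,(\sigma_l)_{l\ne i},T,z_T)$, and let $c_j$ be as in Lemma 2. By that lemma, $\rho_i(g)\in[-1,1]$ is a function of $V_i$ and $(c_j)_{j\notin T}$. Let $d_i$ be the total variation distance between the laws of these variables under $\sigma_i=1$ and under $\sigma_i=-1$. Then $\mathbb E\,\sigma_i\rho_i(g)\le d_i$, and so
$$\frac1k\sum_id_i^2\ge\frac1{16}. \tag{2}$$

**Only exposed rows carry information.** The law of $V_i$ does not depend on $\sigma_i$. Given $V_i$ and $\sigma_i=\pm1$, the hashes $c_j$ are independent, with laws that we call $p_j^\pm$.

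The squared Hellinger distance $\frac12\sum(\sqrt p-\sqrt{p'})^2$ is subadditive over products. It is also at least half the squared total variation distance. Since $(\sqrt p+\sqrt{p'})^2\ge p+p'$, we obtain
$$d_i^2\le\mathbb E\sum_{j\notin T}\sum_c\frac{\big(p_j^+(c)-p_j^-(c)\big)^2}{p_j^+(c)+p_j^-(c)}. \tag{3}$$
We bound the terms according to whether the message $c$ exposes row $j$.

Suppose first that it does not. Given $\omega,T,z_T$, there are at most $2^{n+B}$ such messages, because each is specified by a subset of $T$ and $B$ bits. The term in (3) is at most
$$|p_j^+(c)-p_j^-(c)|\le\frac tk\sum_{y=\pm1}\Big|\sum_{x\in S_{c,y}}\mu_i(x\mid h_i)\,h_i(x)\Big|,$$
where $S_{c,y}$ is the set of $x\in X_i$ for which $z_j=(x,y)$ has hash $c$. This set depends only on $\omega,T,z_T,j,c,y$, and not on $h$. By (1), the term has expectation at most $4\eta$.

Suppose next that $c$ exposes row $j$. Then it corresponds to a single record $(x,y)$. The term is zero if $x\notin X_i$. Otherwise $p_j^\pm(c)=P_{h,0}(x,y)\,(1\pm tyh_i(x))$, and the term equals $2t^2P_{h,0}(x,y)$.

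Sum these exposed terms over $i$ and average over $h$, which turns $P_{h,0}$ into $Q$. The total is $2t^2$ times
$$2^{-n}\sum_T\sum_{j\notin T}\Pr_{\omega,\,z\sim Q^n}\big(m_{T\cup\{j\}}(z)\text{ exposes }j\big)
=2^{-n}\sum_A\mathbb E\,\big|\{j\in A:m_A(z)\text{ exposes }j\}\big|\le w .$$

Combining these bounds with (2) and (3) gives
$$\frac1{16}\le\frac{2t^2w}k+4n\,2^{n+B}\eta .$$
The parameters $n$, $w$ and $B$ do not depend on $\eta$. Letting $\eta\to0$ gives $w\ge k/(32t^2)=2^{-15}k/\varepsilon^2$. ∎

## Appendix B: Analysis of Ranks and Medians

### B.1 Proof of Theorem 6

Fix the absolute constants
$$v=12^{-4}/3,\quad\beta=v^2/12,\quad\delta=\beta\sqrt{v\beta}/64,\quad c=\sqrt v/300,\quad\varepsilon_0=c/2,$$
and put
$$\Lambda=\lfloor\tfrac12\log_6U\rfloor,\quad s=\lfloor\min\{\Lambda/2,\,c^2/\varepsilon^2\}\rfloor,\quad M=\lfloor c\sqrt s/\varepsilon\rfloor,\quad n_0=2(M-1)+2s .$$
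The assumptions give $s\ge1$, $M\ge2$, $M6^\Lambda\le U-1$ and $n_0\le4c\sqrt s/\varepsilon\le n/3$. It suffices to prove $B=\Omega(M\Lambda)$.

**Step 1: Reduction to comparisons.** A *comparison rule with slack $e$* maps a dataset to an answer, high or low, for every query $q\in\{1,\dots,U-1\}$ and real $\theta$. It errs if it says low when $\mathrm{rank}(q)>\theta+e$, or high when $\mathrm{rank}(q)<\theta-e$.

Use $n'=\lfloor n/2\rfloor$ rows for data and the others as padding. A rank protocol gives a comparison rule with slack $\varepsilon n$, by padding with $U-1$ and comparing its estimate with $\theta$.

For a median protocol and $\theta\in[0,n']$, fill $\lfloor n/2-\theta\rfloor$ padding rows with $0$ and the rest with $U-1$. Answer high exactly when the returned value is less than $q$. This has slack $\varepsilon n+1\le2\varepsilon n$. For other values of $\theta$ the answer is trivial.

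To obtain a rule on $n_0$ rows, copy each row $\lfloor n'/n_0\rfloor\ge n/(6n_0)$ times, rescale $\theta$, and fill unused rows with $U-1$. Finally, take the majority answer over a constant number of independent seeds.

The resulting rule, which we again call $F_\omega$, errs with probability at most $\delta$ for each $(z,q,\theta)$. Its slack is
$$e=12\varepsilon n_0\le48c\sqrt s\le\tfrac14\sqrt{vs/2}. \tag{4}$$
Its whole table of answers satisfies Lemma 1, with messages of $b=O(B)$ bits, since all padding rows lie outside $A$. We assume $b\le M\Lambda/576$ and derive a contradiction.

**Step 2: Levels about which messages say little.** Embed $[M]\times[6]^\Lambda$, ordered lexicographically, into $\{1,\dots,U-1\}$. We call the first coordinate of a value its *cell*, and the second its *string*.

Consider the following experiment. Choose a uniform injection $\iota:[M]\to[n_0]$ and a uniform cell $i^*$. Put the value $(i,W_i)$ in row $\iota(i)$, where $W_1,\dots,W_M$ are independent uniform strings. Let $m$ be the message of a party holding these $M$ rows. For $\ell\in[\Lambda]$ define, in nats,
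$$\alpha_\ell=I\big(W_{i^*}[\ell]\,;\,m\ \big|\ W_{i^*}[1..\ell-1],\,\omega,\iota,i^*\big).$$
By the chain rule and the independence of the strings,
$$\sum_\ell\alpha_\ell=\frac1M\sum_iI(W_i;m\mid\omega,\iota)\le\frac bM\le\frac\Lambda{576}.$$
So at least $\Lambda/2\ge s$ levels have $\alpha_\ell\le1/288$. Fix $s$ of them, $\ell_1<\dots<\ell_s$. This choice does not depend on the seed.

**Step 3: The hard distribution.** Draw a uniform cell $i^*$ and a uniform string $p$. The query is $q=(i^*,p)$. Assign the following $n_0$ roles to the rows by a uniformly random bijection $\pi$. For each side $a\in\{1,2\}$ there are:

- a *decoy* for each cell $i\ne i^*$, whose value has cell $i$ and a uniform string;
- a *probe* $(a,t)$ for each $t\in[s]$, whose value has cell $i^*$ and a string that is uniform among those beginning with $p[1..\ell_t-1]$.

Given $(i^*,p,\pi)$, the rows are independent. Call their joint law $\mathcal D$. Put $R(z)=\mathrm{rank}_z(q)$. It equals $2(i^*-1)$ plus the number of probes below $q$, so its variance under $\mathcal D$ is at most $s/2$.

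Let $A_{a,t}$ consist of the decoys of side $a$ and the probe $(a,t)$. It has one row in each cell. After averaging over $p$ and $\pi$, its rows are distributed exactly as in the experiment of Step 2, with $W_{i^*}[1..\ell_t-1]=p[1..\ell_t-1]$.

**Step 4: A walk that preserves the output.** Fix $\omega,i^*,p,\pi$ and draw $z^0\sim\mathcal D$. For $t=1,\dots,s$, obtain $z^t$ from $z^{t-1}$ as follows.

1. Independently for $a=1,2$, propose new values for the rows in $A_{a,t}$. Draw them from $\mathcal D$ conditioned on the current value of the message $m_{A_{a,t}}$.
2. Let $(y_1,y_2)$ be the digits at level $\ell_t$ of the current probes $(1,t)$ and $(2,t)$. Let $(y_1',y_2')$ be those of the proposed probes. Define
$$\chi_t=\begin{cases}+1&\text{if }(y_1,y_2)=(1,6)\text{ and }(y_1',y_2')=(3,4),\\-1&\text{if }(y_1,y_2)=(3,4)\text{ and }(y_1',y_2')=(1,6),\\0&\text{otherwise.}\end{cases}$$
3. Accept both proposals if $\chi_t\ne0$ and $p[\ell_t]\in\{2,5\}$. Otherwise change nothing.

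The sets $A_{1,t}$ and $A_{2,t}$ are disjoint, and $\mathcal D$ is a product law. So if $z^{t-1}\sim\mathcal D$, the current and proposed datasets form an exchangeable pair. The acceptance condition is symmetric in this pair, and hence $z^t\sim\mathcal D$.

Each proposal preserves its message. Applying Lemma 1 once for each side gives $F_\omega(z^t)=F_\omega(z^{t-1})$. Thus
$$F_\omega(z^s)=F_\omega(z^0),\qquad\text{and both }z^0\text{ and }z^s\text{ have law }\mathcal D\text{ given }\omega,i^*,p,\pi. \tag{5}$$

**Step 5: The rank drifts.** We now average over $\omega,i^*,p,\pi$ as well. Let $\Delta_t=R(z^t)-R(z^{t-1})$.

Decoys never leave their cells, so they do not contribute to $\Delta_t$. A move from $(1,6)$ to $(3,4)$ takes the first probe from below $q$ to above it if $p[\ell_t]=2$. It takes the second probe from above $q$ to below it if $p[\ell_t]=5$. In each case the other probe stays on its side. Therefore
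$$\Delta_t=\chi_t\big(1_{\{p[\ell_t]=5\}}-1_{\{p[\ell_t]=2\}}\big).$$

The probes of step $t$ are untouched by earlier steps, so we may generate them just before step $t$. These probes, the proposals of step $t$, and all earlier steps depend on $p$ only through $p[1..\ell_t-1]$. Hence $p[\ell_t]$ is uniform and independent of $(\Delta_1,\dots,\Delta_{t-1},\chi_t)$. In particular, $\Delta_t$ is symmetric given the earlier increments.

Next we bound $\Pr(\chi_t\ne0)$. Let $\nu_a$ be the law under $\mathcal D$ of the digit at level $\ell_t$ of probe $(a,t)$, conditioned on the current message $m_{A_{a,t}}$. By Step 3 and the fact that $z^{t-1}\sim\mathcal D$, its expected relative entropy from the uniform law on $[6]$ is $\alpha_{\ell_t}\le1/288$.

If $\nu_a$ gives some digit probability less than $1/12$, its total variation distance from uniform exceeds $1/12$. By Pinsker's inequality, its relative entropy then exceeds $1/72$. By Markov's inequality this has probability at most $1/4$. So with probability at least $1/2$, both $\nu_1$ and $\nu_2$ are at least $1/12$ everywhere.

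Given $\omega,i^*,p,\pi$ and the two messages, the digits $y_1,y_1'\sim\nu_1$ and $y_2,y_2'\sim\nu_2$ are independent. Therefore
$$\Pr(\chi_t\ne0)=2\,\mathbb E\big[\nu_1(1)\nu_1(3)\nu_2(6)\nu_2(4)\big]\ge12^{-4},\qquad\mathbb E\Delta_t^2=\tfrac13\Pr(\chi_t\ne0)\ge v .$$

Let $Y_t=\Delta_1+\dots+\Delta_t$. Conditional symmetry and $|\Delta_t|\le1$ give
$$vt\le\mathbb EY_t^2\le t,\qquad\mathbb EY_t^4\le\mathbb EY_{t-1}^4+6(t-1)+1 .$$
Thus $\mathbb EY_s^4\le3s^2$. The Paley–Zygmund inequality applied to $Y_s^2$ yields
$$\Pr\Big(|R(z^s)-R(z^0)|\ge\sqrt{vs/2}\Big)\ge\frac{(vs)^2}{4\cdot3s^2}=\beta. \tag{6}$$

**Step 6: The contradiction.** Let $J$ be the interval of half-width $\sqrt{2s/\beta}$ centered at $\mathbb E_{\mathcal D}R$. It depends only on $(i^*,p)$. By (5) and Chebyshev's inequality, each of $R(z^0)$ and $R(z^s)$ lies outside $J$ with probability at most $\beta/4$. By (6), with probability at least $\beta/2$, both lie in $J$ and differ by at least $\sqrt{vs/2}$.

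Draw $\theta$ uniformly from $J$, using fresh randomness. On the event just described, (4) shows that $\theta$ lies between the two ranks, at distance more than $e$ from both, with probability at least
$$\frac{\frac12\sqrt{vs/2}}{2\sqrt{2s/\beta}}=\frac{\sqrt{v\beta}}8 .$$
By (5), the rule gives the same answer to $(q,\theta)$ on both datasets, so it then errs on one of them. This happens with probability at least $\beta\sqrt{v\beta}/16=4\delta$.

On the other hand, (5) shows that each of the triples $(z^0,q,\theta)$ and $(z^s,q,\theta)$ is independent of $\omega$. So the probability of an error on either is at most $2\delta$, a contradiction.

Hence $b>M\Lambda/576$. Since $M=\Omega(\sqrt s/\varepsilon)$, $\Lambda=\Omega(L)$ and $s=\Omega(\min\{L,\varepsilon^{-2}\})$, the theorem follows. ∎

### B.2 Proof of Theorem 7

The seed selects $k=\lceil6/\varepsilon^2\rceil$ row numbers independently and uniformly. By Chebyshev's inequality, $n/k$ times the rank of $q$ in this sample is within $\varepsilon n/2$ of the true rank with probability at least $5/6$. Sending the sampled values takes $O(L/\varepsilon^2)$ bits and has exact parity. This proves the first bound.

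For the second bound, let $K=\lceil23\sqrt L/\varepsilon\rceil$. For each of the $L$ dyadic lengths $1,2,\dots,U/2$, keep five independent tables of $K$ counters. Each table assigns every dyadic interval of that length an independent uniform counter and an independent uniform sign. A sampled value adds the sign of its interval to the counter of its interval. The tables add over the parties, so the protocol has exact parity.

Estimate the number of sampled values in an interval by the median of its five sign-corrected counters. The error of one table is symmetric, with expected absolute value at most $a=k/K$. So the error of the median is symmetric, and its absolute value exceeds $u$ with probability at most $10(a/u)^3$. Its variance is therefore at most
$$a^2+\int_a^\infty2u\cdot10(a/u)^3\,du=21a^2 .$$

The set $\{0,\dots,q-1\}$ is a disjoint union of at most one dyadic interval of each length, and different lengths have independent errors. The estimated sample rank thus has error variance at most $21Lk^2/K^2$. It is off by more than $\varepsilon k/2$ with probability at most $84L/(\varepsilon K)^2\le1/6$. Scaling by $n/k$ gives the required accuracy.

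Each table is an integer vector of length $K$ with $\ell_1$ norm at most $k$. There are at most $2^K\binom{k+K}K$ such vectors, so a table takes $O(K\log(2+k/K))$ bits. Multiplying by $5L$ gives the second bound. ∎

### B.3 Proof of Corollary 8

Let $m_A(z)$ be the memory after reading the rows in $A$, in order of row number. Continuing with the remaining rows produces the answers, which by assumption are the same for every $A$. So the conclusion of Lemma 1 holds with messages of $B$ bits. This is the only consequence of exact parity used in the proof of Theorem 6. ∎
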